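# Higher-Order Interaction Reconstruction from Subpolynomially Many Snapshots of One Transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order interactions must often be inferred from noisy snapshots of a single deterministic transient. Denser sampling then reduces the noise but reveals no new states, and excitation constants decay exponentially with the number of candidate interactions. In this article, we determine how many snapshots are needed on a fixed horizon. We consider strongly connected, bounded-degree networks on $n$ nodes with known analytic couplings of one sign and random initial states. We show that minimizing an integral residual recovers the interactions of almost all nodes from $\exp(O(\sqrt{\log n\log\log n}))$ Gaussian or binary snapshots, without an excitation condition. The constant in the exponent is optimal for directed rings and, in the worst case, for linear dynamics. We further prove that nonlinearity helps. For social contagion on branching, locally tree-like networks, the threshold falls to $\exp(\Theta(\sqrt{\log n}))$, which no method can attain for linear dynamics on the same network.

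## 1 Introduction

Interactions among groups of nodes shape the behavior of ecological, social, and neuronal systems. In many applications only one transient is available for inferring them, such as one outbreak or one recovery from a disturbance. The experimenter cannot restart the system and can only choose how often to measure it.

Existing theory says little about this choice. Persistent excitation conditions [2] and identifiability results for linear [3,4] and analytic [5] systems describe when an exact trajectory determines the model. Observation times logarithmic in the network size suffice for stochastic differential equations [6] and Hawkes processes [7], where new randomness continually enters the dynamics. Sample bounds for deterministic systems in [8,9] use many initial states. For one trajectory, sublinear data requirements have been observed numerically [10], but smooth evolution is also known to confine the data to few effective dimensions [11].

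Recently, Mao et al. [1] introduced IntegralPINN, which fits a surrogate to one trajectory and penalizes integral residuals over random time windows. One of their experiments reconstructs a contagion network from binary snapshots of its infection probabilities. Their error bound depends on an excitation constant, which is exponentially small in the number of candidate interactions per node (Section 5.4). It therefore leaves open whether such an experiment can succeed on a large network.

Here, we find the number $M$ of snapshots at which it succeeds. Let $S$ be the degree bound and put $\Lambda_n=\sqrt{\log n\log\log n}$. Under the assumptions of Section 2, the thresholds for recovering the interactions of almost all nodes are as follows.

| Dynamics | Network | Threshold for $\log M$ |
|---|---|---|
| General | Any topology | Between $c\sqrt{\log n}$ and $(2\sqrt S+o(1))\Lambda_n$ |
| General | Directed ring, $S=1$ | $(2+o(1))\Lambda_n$ |
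| Linear | Any topology | $\Theta(\Lambda_n)$ |
| Linear | Worst case | $(2\sqrt S+o(1))\Lambda_n$ |
| Contagion | Branching, locally tree-like | $\Theta(\sqrt{\log n})$ |

Unlike identifiability results, these bounds account for both noise and network size. To our knowledge, they are the first matching upper and lower bounds in this setting. The mechanism is that the $k$th derivative of a trajectory involves initial states $k$ steps away, so distant nodes supply the randomness that repeated experiments would otherwise provide. Nonlinear couplings extract more information from nearby nodes. A related benefit of complex contagion was observed numerically for stochastic epidemics in [12].

Section 2 states the problem, Section 3 defines the estimator, and Section 4 proves the thresholds. Section 5 gives examples, and Section 6 discusses what remains open.

## 2 Problem Formulation

Fix integers $K\ge2$ and $S\ge K-1$. An interaction $(i,e)$ on $\mathcal V=\{1,\dots,n\}$ has a head $i$ and a nonempty tail $e\subseteq\mathcal V\setminus\{i\}$. Its order is $|e|+1\le K$, and its *support* is $\{i\}\cup e$. A network $\mathcal E$ assigns a family of tails $\mathcal E_i$ to each head. It has an *arc* $j\to i$ if $j$ lies in a tail of $\mathcal E_i$. An undirected hyperedge is listed once for each of its nodes as head.

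A family $\mathcal F$ of tails is *admissible* if $\sum_{e\in\mathcal F}|e|\le S$. Let $\mathcal H_n$ consist of the networks in which every $\mathcal E_i$ is admissible, every node lies in the tails of at most $S$ interactions, and the arcs form a strongly connected digraph.

We write $\vec d(v,U)$ for the length of a shortest directed path from $v$ to a set $U$. We write $d$ for the distance obtained by joining nodes that share a support. Then $d\le\vec d$, and the ball $B(v,r)$ has at most $C^{r}$ nodes.

The dynamics is
$$\dot x_i=F_i(\mathbf x):=F_i^{\mathcal E_i}(\mathbf x),\qquad F_i^{\mathcal F}(\mathbf x)=f(x_i)+\sum_{e\in\mathcal F}f^{(|e|+1)}\big(x_i,(x_j)_{j\in e}\big).$$
This is the model of [1], with the interaction weight absorbed into $f^{(k)}$.

**Assumption 1.**

(a) The functions $f$ and $f^{(k)}$ are known, real, and entire, and $f^{(k)}$ is symmetric in its tail arguments. Different families $\mathcal F$ give different functions $F_i^{\mathcal F}$.

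(b) The initial states $\xi_i=x_i(0)$ are independent and uniform on a compact interval $I$ of positive length. On $[0,T]$, all states stay in a compact interval $\mathcal D$ independent of $n$ and $\mathcal E$.

(c) On $I^k$, the derivatives of $f^{(k)}$ with respect to its tail arguments have modulus at least $\gamma\in(0,1]$ and a common sign, the same for all $k$.

Part (c) constrains the couplings only at the initial states. Section 5 verifies the assumption for three standard models.

All nodes are observed at times $t_l=lT/M$, $l=1,\dots,M$, independently given the trajectory. We allow both observation models used in [1]. A *Gaussian* observation is $x_i(t_l)$ plus noise of fixed variance $\sigma^2>0$. A *binary* observation, for $\mathcal D\subseteq[0,1]$, is a Bernoulli variable with mean $x_i(t_l)$, flipped with probability $\sigma\in(0,1/2)$. In the binary case we subtract $\sigma$ and divide by $1-2\sigma$, so the errors are centered and sub-Gaussian in both models.

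An estimator returns admissible families $\widehat{\mathcal E}_i$, and its error is
$$\mathrm{Err}=\frac1n\sum_{i=1}^n\mathbb P\big(\widehat{\mathcal E}_i\ne\mathcal E_i\big).$$
Constants $c,C>0$ may change from line to line. They depend only on the fixed model parameters and the window length $h$ introduced below.

We repeatedly use the following consequence of Assumption 1. In the maximum norm, the vector field is bounded and Lipschitz on the complex $1$-neighborhood of $\mathcal D^n$, uniformly in $n$. Picard iteration gives $\rho\in(0,1]$ such that solutions starting within $1/2$ of $\mathcal D^n$ are holomorphic and stay in this neighborhood for $|t|\le\rho$. The same holds when interactions are deleted. Hence each $x_i$ is holomorphic and uniformly bounded on a fixed neighborhood of $[0,T]$. By Bernstein's theorem [13], any such function is within $Ce^{-cN}$ of a polynomial of degree at most $N$ on $[0,T]$.

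## 3 Integral Residual Estimator

The estimator first smooths the data and then matches integrals, as in [14]. Integral residuals were used for sparse model selection in [15]. We use the random-window loss of [1], with a polynomial surrogate and a search over discrete structures.

### 3.1 State Surrogate

Let $\hat x_i$ be the least-squares fit to the observations of node $i$ among polynomials of degree at most $N=\lceil\log^2M\rceil$. Put $\epsilon_M=M^{-1/2}\log^6M$.

**Lemma 1.** *For large $M$, $\mathbb P(\|\hat x_i-x_i\|_\infty>\epsilon_M)\le\exp(-\log^4M)$.*

**Proof.** Let $\|\cdot\|_M$ be the root mean square on the grid. Markov's inequality $\|P'\|_\infty\le2N^2\|P\|_\infty/T$ shows that a polynomial of degree at most $N$ has at least half its maximum modulus on an interval of length $T/(4N^2)$. This interval contains at least $M/(8N^2)$ grid points, so $\|P\|_\infty\le6N\|P\|_M$.

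Choose $P$ with $\|x_i-P\|_\infty\le1/M$. The noise has $N+1$ coordinates in a polynomial basis orthonormal for $\|\cdot\|_M$. Each exceeds $M^{-1/2}\log^{5/2}M$ in modulus with probability at most $2\exp(-c\log^5M)$. If none does, then
$$\|\hat x_i-x_i\|_\infty\le M^{-1}+6N\big(M^{-1}+\sqrt{N+1}\,M^{-1/2}\log^{5/2}M\big)\le\epsilon_M.\qquad\blacksquare$$

### 3.2 Residual Minimization

Fix $h\in(0,T)$. Draw a window $[a,b]\subseteq[0,T]$ with length uniform on $(0,h]$ and position uniform given the length. Define
$$\widehat{\mathcal E}_i\in\arg\min_{\mathcal F\text{ admissible}}\mathcal L_i(\mathcal F),\qquad\mathcal L_i(\mathcal F)=\mathbb E_{a,b}\Big(\hat x_i(b)-\hat x_i(a)-\int_a^bF_i^{\mathcal F}(\hat{\mathbf x})\,dt\Big)^2.\tag{1}$$
Reconstructing the network takes $O(n^{S+1})$ loss evaluations.

For a head $i$ and a family $\mathcal F$, put $Q=F_i^{\mathcal F}-F_i$ and $q(t)=Q(\mathbf x(t))$. We call an admissible $\mathcal F\ne\mathcal E_i$ an *$\ell$-impostor* if
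$$\|q\|_h:=\Big[\mathbb E_{a,b}\Big(\int_a^bq\,dt\Big)^2\Big]^{1/2}\le e^{-\ell}.$$
When the relevant surrogates are accurate to $\epsilon_M$, we have $|\mathcal L_i(\mathcal F)^{1/2}-\|q\|_h|\le C\epsilon_M$. Since the true family has $q=0$, a minimizer satisfies $\|q\|_h\le2C\epsilon_M$. Consequently, if $\log M\ge\sqrt{\log n}$ and $\ell\le\frac12\log M-7\log\log M$, Lemma 1 gives
$$\mathbb P(\widehat{\mathcal E}_i\ne\mathcal E_i)\le o(1)+\mathbb P(\text{node }i\text{ has an }\ell\text{-impostor}).\tag{2}$$

The next lemma shows that an impostor must match many derivatives of the true equation.

**Lemma 2.** *For an $\ell$-impostor and $1\le k\le\ell$,*
$$|q^{(k-1)}(0)|\le e^{-\ell}\ell^2(C\ell^2/k)^k.$$

**Proof.** Let $z$ be the antiderivative of $q$ with mean zero on $[0,h]$. The density of $(a,b)$ is at least $1/(hT)$ on $0\le a<b\le h$, so $\int_0^hz^2\,dt\le Te^{-2\ell}$.

Expand $z=\sum_{j\ge1}c_jP_j(2t/h-1)$ in Legendre polynomials. Orthogonality and Bernstein's theorem give $|c_j|\le Cj\min\{e^{-\ell},e^{-cj}\}$. For $j\ge k$, we have $|P_j^{(k)}(-1)|=(j+k)!/(2^kk!(j-k)!)\le j^{2k}/k!$. Therefore
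$$|z^{(k)}(0)|\le\frac{C^k}{k!}\sum_{j\ge1}j^{2k+1}\min\{e^{-\ell},e^{-cj}\}.$$
Split the sum at $j_0=\lceil6\ell/c\rceil$. For $j>j_0$, we have $j^{2k+1}\le j_0^{2k+1}e^{(2k+1)j/j_0}\le j_0^{2k+1}e^{cj/2}$. The sum is thus at most $Cj_0^{2k+2}e^{-\ell}$, and $k!\ge(k/e)^k$ completes the proof. $\blacksquare$

## 4 Sample Complexity Analysis

Assumption 1 is in force throughout. Let $U_i$ consist of $i$ and the nodes in its true tails. Given $\mathcal F$, let $U$ consist of $U_i$ and the nodes used by $\mathcal F$.

With $L=\sum_vF_v\partial_v$, we have $q^{(k)}(0)=L^kQ(\boldsymbol\xi)$. By induction on $k$, the function $L^kQ$ involves only nodes with $\vec d(v,U)\le k$. The same induction shows that, when $\vec d(v,U)=k$,
$$\Gamma_v:=\partial_vL^kQ=\sum_{v=v_k\to\cdots\to v_0\in U}\partial_{v_0}Q\prod_{a=1}^k\partial_{v_a}F_{v_{a-1}}.\tag{3}$$
If none of these paths ends in $U_i$, Assumption 1(c) gives all terms the same sign, and hence
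$$|\Gamma_v|\ge\gamma^{k+1}\quad\text{on }I^n.\tag{4}$$

### 4.1 General Upper Bound

**Lemma 3.** *As $\ell\to\infty$, the probability that node $i$ has an $\ell$-impostor using only nodes of a given nonempty set $W$ is at most*
$$o(1)+|W|^S\exp\Big(-(1-o(1))\frac{\ell^2}{2\log\ell}\Big),$$
*uniformly in $n$, $\mathcal E\in\mathcal H_n$, $i$, and $W$.*

**Proof.** Fix $\mathcal F\ne\mathcal E_i$ and let $r=\max_{v\in U}d(v,U_i)$.

There are boundedly many families with $r=0$. Up to renaming variables, their functions $Q$ belong to a fixed finite list of nonzero analytic functions. The zero sets of these functions are null, so Lemma 2 with $k=1$ bounds their total contribution by $o(1)$.

Suppose $r\ge1$. The distances $d(v,U_i)$, $v\in U$, take at most $S$ nonzero values, so two consecutive values differ by at least $r/S$. Let $U'$ consist of the nodes beyond this gap. Then $U'\cap U_i=\emptyset$ and $d(U',U\setminus U')\ge r/S$.

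Let $1\le m\le\lceil r/(2S)\rceil$, so that $2(m-1)<r/S$. A shortest directed path from $i$ to $U'$ contains nodes $v_0,\dots,v_{m-1}$ with $\vec d(v_k,U')=k$. They satisfy $d(v_k,U\setminus U')\ge r/S-k>k$. By (4), $q^{(k)}(0)$ is monotone in $\xi_{v_k}$ with slope of modulus at least $\gamma^{k+1}$, while lower derivatives do not depend on $\xi_{v_k}$.

Integrating successively over $\xi_{v_{m-1}},\dots,\xi_{v_0}$ and using Lemma 2, we obtain, for $m\le\ell$,
$$\mathbb P(\mathcal F\text{ is an }\ell\text{-impostor})\le\Pi_m:=\prod_{k=1}^me^{-\ell}\ell^2(C\ell^2/k)^k.$$
For $m_*=\lfloor\ell/\log\ell\rfloor$,
$$\log\Pi_{m_*}=-m_*\ell+\big(\tfrac12+o(1)\big)m_*^2\log\ell=-(1+o(1))\frac{\ell^2}{2\log\ell}.$$
The factors increase with $k$, so $\Pi_m\le\Pi_{m_*}^{m/m_*}\le e^{-m\ell/3}$ for $m\le m_*$.

At most $C^m$ families have $\lceil r/(2S)\rceil=m$, since their nodes lie within distance $2Sm$ of $U_i$. Those with $m<m_*$ contribute at most $\sum_{m\ge1}C^me^{-m\ell/3}=o(1)$. The remaining families contribute at most $C|W|^S\Pi_{m_*}$. $\blacksquare$

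**Theorem 1.** *Fix $\eta>0$. If $\log M\ge(2\sqrt S+\eta)\Lambda_n$, then the estimator (1) satisfies $\mathrm{Err}\to0$, uniformly over $\mathcal H_n$.*

**Proof.** For $\ell=(\sqrt S+\eta/3)\Lambda_n$, we have $\ell^2/(2\log\ell)\sim(\sqrt S+\eta/3)^2\log n$. Apply (2) and Lemma 3 with $W=\mathcal V$. $\blacksquare$

Theorem 1 shows that $n^{o(1)}$ snapshots suffice for every strongly connected topology of bounded degree.

### 4.2 Lower Bounds

We call the dynamics *linear* if $K=2$ and $f,f^{(2)}$ are affine. The proof below combines entropy estimates of Kolmogorov–Tikhomirov type [16] with an exchange of indistinguishable nodes, an idea familiar from shotgun assembly [17].

**Theorem 2.** *There is $c_0>0$ such that the following hold for every estimator and every fixed $\eta>0$.*

*(i) Let $\mathcal E\in\mathcal H_n$ be arbitrary and known up to a uniformly random relabeling. If $\log M\le c_0\sqrt{\log n}$, then the expected number of correctly recovered arcs is $o(n)$. In particular, $\mathrm{Err}\to1$.*

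*(ii) If the dynamics is linear, or if $\mathcal E$ is a directed ring, the same conclusion holds for $\log M\le(2-\eta)\Lambda_n$.*

*(iii) If the dynamics is linear, $\mathcal E$ is uniform on $\mathcal H_n$, and $\log M\le(2\sqrt S-\eta)\Lambda_n$, then $\liminf\mathrm{Err}>0$.*

**Proof.** Put $\delta=e^{-\ell}=M^{-1/2}/\log n$. If $\|x_v-x_{v'}\|_\infty\le\delta$, the observation laws of these nodes have Kullback–Leibler divergence at most $CM\delta^2=C/\log^2n$. By Pinsker's inequality, their total variation distance is at most $C/\log n$.

For (i) and (ii), attach the initial states to the nodes before relabeling and condition on them. Suppose the trajectories fall into $\mathcal N$ classes of diameter at most $\delta$. Let $p(v,u)$ be the probability that the estimator reports an arc from the label of $v$ to the label of $u$. Admissibility gives $\sum_{v\ne u}p(v,u)\le S$.

If $v,v'\ne u$ are in the same class, exchanging their labels preserves the law of the relabeling and changes the conditional law of the data by at most $C/\log n$. Thus $p(v,u)\le p(v',u)+C/\log n$. Averaging over the class $\mathcal C_v$ of $v$ gives
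$$p(v,u)\le\frac{2S}{|\mathcal C_v|}+\frac C{\log n}.$$
Each node has at most $S$ outgoing arcs, so the expected number of correct arcs is at most $2S^2\mathcal N+Cn/\log n$. It suffices to show that $\mathcal N=o(n)$.

For (i), approximate each trajectory within $\delta/4$ by a polynomial of degree $N=O(\ell)$. Round its bounded Chebyshev coefficients to multiples of $\delta/(4N+4)$. This gives $\log\mathcal N\le C\ell^2\le\frac12\log n$ when $c_0$ is small.

For (ii), there are uniformly bounded numbers $\zeta_k(v)$ such that
$$\|x_v-x_{v'}\|_\infty\le\sum_{k\ge0}\frac{C_1^{k+1}}{k!}|\zeta_k(v)-\zeta_k(v')|.\tag{5}$$
For linear dynamics, $|x_v^{(k)}(0)|\le C^{k+1}$, and we take $\zeta_k(v)=x_v^{(k)}(0)/C^{k+1}$. For the ring with arcs $v-1\to v$, we take $\zeta_k(v)=\xi_{v-k}$. Indeed, Grönwall's inequality for $\Delta_k=|x_{v-k}-x_{v'-k}|$ gives $\Delta_k(t)\le C\Delta_k(0)+C\int_0^t\Delta_{k+1}$, and iteration yields (5).

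Let $m$ be the least integer for which the uniform bound on the terms $k\ge m$ in (5) sums to at most $\delta/2$. Then $\log m!=\ell+O(m)$, so $m\sim\ell/\log\ell$. For $k<m$, quantize $\zeta_k$ with mesh $\delta k!/(2mC_1^{k+1})$. This takes at most $mC^{k+1}e^\ell/k!$ cells, a quantity that is at least one by minimality of $m$. Therefore
$$\log\mathcal N\le m\ell-\sum_{k<m}\log k!+O(m^2)=(1+o(1))\frac{\ell^2}{2\log\ell}.\tag{6}$$
Under the hypothesis of (ii), this is at most $(1-\eta')\log n$ for some $\eta'>0$.

For (iii), we first count networks. Choose a directed Hamiltonian cycle and then $S-1$ successive permutations using previously unused, non-loop arcs. A $k$-regular bipartite graph has at least $k!$ perfect matchings [18], so each choice has at least $(n-S)!$ possibilities. Each network arises at most $(S!)^n$ times. Hence $\log|\mathcal H_n|\ge(S-o(1))n\log n$.

For linear dynamics, the classes in (6) are defined without reference to the network. Observations at different nodes are independent given the trajectories, so the mutual information between $\mathcal E$ and the data is at most $n(\log\mathcal N+C/\log^2n)$. Each head has at most $n^S$ admissible families. Applying Fano's inequality at each head yields
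$$(S-o(1))\log n\le\log\mathcal N+C+\mathrm{Err}\cdot S\log n.$$
By (6), $\log\mathcal N\le(S-\eta')\log n$ for some $\eta'>0$, which proves (iii). $\blacksquare$

Theorem 2 shows that polylogarithmically many snapshots never suffice, and that the constant $2\sqrt S$ in Theorem 1 cannot be lowered for any $S$.

### 4.3 Nonlinear Dynamics on Branching Networks

We now remove the factor $\log\log n$ for a class of nonlinear systems. A *successor* of an order-$K$ interaction $(i,e)$ is an order-$K$ interaction $(i',e')$ with $i'\in e$ and $i\notin e'$. Put $g=\lceil(\log n)^{2/3}\rceil$. A node $j$ is *regular* if it meets three conditions:

- The incidence graph of the distinct supports meeting $B(j,g)$ is a tree.
- The node $j$ heads an order-$K$ interaction.
- Every order-$K$ interaction with head in $B(j,g)$ has at least two successors.

**Assumption 2.**

(a) The functions $f$ and $f^{(k)}$ are polynomials of degree less than $K$, except that $f^{(K)}(y_1,\dots,y_K)$ has one additional term $\kappa y_1\cdots y_K$ with $\kappa\ne0$.

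(b) All but at most $\exp((\log n)^{3/4})$ nodes are regular.

Root such a tree at a node, and measure depth by $d$. Start from an order-$K$ interaction headed by the root and repeatedly choose two successors. Each chosen interaction is headed by the shallowest node of its support. Generation $s$ therefore has $2^{s-1}$ interactions, with disjoint tails at depth $s$.

We need three facts about the logarithmic Mahler measure $\mathsf m(P)$, the mean of $\log|P|$ over the unit torus. The first two are classical; see [19,20].

**Lemma 4.**

*(a) If $P_0$ collects the terms of a Laurent polynomial $P$ with largest, or smallest, weight for some integer weights on the variables, then $\mathsf m(P)\ge\mathsf m(P_0)$.*

*(b) If $P$ is a homogeneous polynomial of degree $D$, its coefficients satisfy $|c_\alpha|\le\binom D\alpha e^{\mathsf m(P)}$, where $\binom D\alpha$ is the multinomial coefficient.*

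*(c) If a polynomial $P$ has degree $D$ and leading homogeneous part $P_D$, then $\mathbb E\log|P(\boldsymbol\xi)|\ge\mathsf m(P_D)-CD$, regardless of the number of variables.*

**Proof.** For (a), multiply each variable by the corresponding power of an auxiliary unit complex number and apply Jensen's formula in that number. For (b), apply the univariate inequality $|c_j|\le\binom Dj e^{\mathsf m(P)}$ to one variable at a time, averaging logarithms over the others.

For (c), let $y_0$ be the midpoint of $I$. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform. Thus $\xi_v=y_0+\lambda_v(z_v+z_v^{-1})$, with independent uniform phases $z_v$ and independent, identically distributed radii $\lambda_v$ satisfying $\mathbb E|\log\lambda_v|<\infty$. Conditional on the radii, (a) bounds the mean of $\log|P|$ below by $\mathsf m(P_D((\lambda_vz_v)_v))$. This is the Ronkin function of $P_D$, which is convex in $(\log\lambda_v)_v$ [21]. Jensen's inequality and homogeneity give the lower bound $\mathsf m(P_D)+D\,\mathbb E\log\lambda_1$. $\blacksquare$

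Write $[t^k]$ for the $k$th Taylor coefficient at zero. The next lemma is the step that fails for linear dynamics.

**Lemma 5.** *Let Assumption 2(a) hold on a network with admissible families whose incidence graph is a tree. Suppose that the above construction, rooted at $w$, can be continued for $2s$ generations. Put $m=2^{s-1}$, and choose a node $u_\nu$ in each tail $e_\nu$ of generation $s$. Then*
$$\mathbf J=\big(\partial\,[t^{s+k}]x_w/\partial\xi_{u_\nu}\big)_{0\le k,\nu<m}$$
*satisfies $|\det\mathbf J|\ge e^{-Cm^2}$ with probability at least $1/2$.*

**Proof.** Put $r=K-1$ and $\mathbf x^e=\prod_{j\in e}x_j$. The polynomial $L^kx_w$ has degree at most $1+rk$. Its part of that degree is $\kappa^kL_0^kx_w$, where
$$L_0=\sum_i\sum_{e\in\mathcal E_i,\,|e|=r}\mathbf x^e\,x_i\partial_i.$$
By Leibniz's rule, $L_0^kx_w$ is a sum over sequences of $k$ steps. Each step selects a factor $x_i$ already present and multiplies by $\mathbf x^e$ for an order-$K$ interaction $(i,e)$.

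Call a variable *shallow* if its depth is at most $s$. A term of $L_0^{s+k}x_w$ containing $x_{u_\nu}$ must use the $s$ interactions leading from $w$ to $e_\nu$. Its shallow degree is therefore at least $1+rs$. Equality requires that these steps come first and that the other $k$ steps create only proper descendants of nodes in $e_\nu$.

Hence the part of $\partial_{u_\nu}L_0^{s+k}x_w$ with shallow degree $rs$ is $X_\nu G_{k\nu}$. Here $X_\nu$ is a monomial independent of $k$, and $G_{k\nu}$ is homogeneous of degree $rk$, with nonnegative coefficients, in those descendants. Different $\nu$ use disjoint sets of descendants. Give weight $\nu$ to the $\nu$th set. By the rearrangement inequality, the part of $\det(G_{k\nu})$ with largest weight is $\prod_kG_{kk}$, provided this product is nonzero.

We claim that
$$\mathsf m(G_{kk})\ge\log k!-Ck.\tag{7}$$
Since $G_{00}=1$, assume $k\ge1$ and put $H=\lfloor\log_2k\rfloor$. Follow a chain of successors below $e_k$, with tails $e'_0,\dots,e'_H$. Form a binary tree on $k$ vertices by splitting the non-root vertices as evenly as possible, recursively. Level $a\le H$ has $\alpha_a\le2^a$ vertices, each with a subtree of size at most $k/2^a<2^{H+1-a}$. Note that
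$$\sum_{a=0}^H\alpha_a(H+1-a)\le2^{H+2}\le4k.\tag{8}$$

The number of increasing labelings of a rooted tree is $k!$ divided by the product of its subtree sizes [22]. By (8), there are at least $k!\,16^{-k}$ of them, and at least $k!\,32^{-k}$ up to automorphism. Each of the latter specifies a different sequence of steps. In order of their labels, the vertices at level $a$ multiply by $\mathbf x^{e'_a}$, selecting the head among the factors created by their parent. The root selects its head in $\mathbf x^{e_k}$.

Thus $\prod_a(\mathbf x^{e'_a})^{\alpha_a}$ has coefficient at least $k!\,32^{-k}$ in $G_{kk}$. Assign mass $2^{a-H-1}/r$ to each variable in $e'_a$. The total mass is less than one, so the multinomial theorem and (8) bound the multinomial coefficient of this monomial by
$$\prod_a(r2^{H+1-a})^{r\alpha_a}\le(16r)^{rk}.$$
Lemma 4(b) proves (7).

Applying Lemma 4(a) twice, the leading homogeneous part of $\det\mathbf J$ has logarithmic Mahler measure at least
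$$-Cm^2+\sum_{k<m}\log\frac{k!}{(s+k)!}\ge-Cm^2-sm\log(2m)\ge-C'm^2.$$
Its degree is $O(m^2)$, so Lemma 4(c) gives $\mathbb E\log|\det\mathbf J|\ge-Cm^2$. Cauchy's estimates bound the entries of $\mathbf J$ by $C^m$, so $\log|\det\mathbf J|\le Cm^2$ everywhere on $I^n$. Markov's inequality applied to $Cm^2-\log|\det\mathbf J|$ finishes the proof. $\blacksquare$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is $C_0$ such that the estimator (1) satisfies $\mathrm{Err}\to0$ whenever $\log M\ge3C_0\sqrt{\log n}$.*

**Proof.** Put $\ell=C_0\sqrt{\log n}$ with $C_0\ge1$, and fix a head $i$. Let $W$ consist of the irregular nodes and the nodes within distance $g$ of $U_i$. Then $\log|W|=O((\log n)^{3/4})=o(\ell^2/\log\ell)$. By Lemma 3, impostors contained in $W$ occur with probability $o(1)$.

Every other family $\mathcal F$ uses a regular node $j$ with $d(j,U_i)>g$. We will show that, for large $n$,
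$$\mathbb P(\mathcal F\text{ is an }\ell\text{-impostor})\le e^{-c_1\ell^2},\tag{9}$$
where $c_1$ does not depend on $C_0$. There are $O(n^S)$ families, so (2) then proves the theorem once $c_1C_0^2>S$.

Choose $m=2^{s-1}\in(\theta\ell/2,\theta\ell]$ and $R=\lceil Am/\log m\rceil$. We will fix first a large constant $A$ and then a small constant $\theta$. Note that $s=o(R)$, $R=o(m)$, and $m=o(g)$.

Let $\sigma_k$ denote the $k$th largest singular value. Since $|\det|\le\sigma_1^{3m/4}\sigma_{3m/4}^{m/4}$, an $m\times m$ matrix with entries bounded by $C^m$ and determinant of modulus at least $e^{-Cm^2}$ satisfies
$$\sigma_{3m/4}\ge e^{-C'm}.\tag{10}$$

*Step 1: Independent branches.* In the successor tree rooted at $j$, extend each interaction of generation $R$ along one chain to generation $2R+2$, and take its head $w$. These $2^{R-1}$ nodes have depth $2R+1$, disjoint balls $B(w,R)$, and disjoint descendant sets. Discard those for which $w$ or one of its descendants lies in $U$, and keep $m^2$ of the rest.

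For each retained $w$, let $\tilde{\mathbf x}$ solve the system containing only the interactions supported in $B(w,R)$. Apply Lemma 5 to this system, using the successor tree below $w$, and call the resulting matrix $\tilde{\mathbf J}_w$. These matrices are independent. Except with probability $2^{-m^2}$, one of them satisfies (10).

*Step 2: Removing the truncation.* Let $\mathbf J_w$ be the corresponding matrix for the full system. Allow complex initial states within $1/2$ of $I^n$, and let $\Delta_a(\tau)$ be the maximum of $|x_v(t)-\tilde x_v(t)|$ over $v\in B(w,a)$ and $|t|=\tau\le\rho$. The two systems have the same equations on $B(w,R-1)$, so
$$\Delta_a(\tau)\le C\int_0^\tau\Delta_{a+1},\qquad a<R.$$
Thus $\Delta_0\le C^{R+1}/R!$. Since $\log R!\sim Am$, Cauchy's estimates give $\|\mathbf J_w-\tilde{\mathbf J}_w\|_2\le e^{(C-A/2)m}$, with $C$ independent of $A$. For large $A$, Weyl's inequality transfers (10) from $\tilde{\mathbf J}_w$ to $\mathbf J_w$, with a larger constant.

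*Step 3: Transfer to the residual.* Put $p=\vec d(w,U)$, so that $1\le p\le2R+1$. Shortest paths from $w$ to $U$ remain in $B(j,g)$ and cannot end in $U_i$. Hence (4) gives $|\Gamma_w|\ge\gamma^{p+1}$.

For a holomorphic function $\phi$, solve the variational equations at nodes other than $w$, with $\phi$ as input:
$$\dot Y_v=\sum_{v'\ne w}\partial_{v'}F_v(\mathbf x(t))Y_{v'}+\partial_wF_v(\mathbf x(t))\phi,\qquad Y_v(0)=0.$$
Define $\Phi\phi=\sum_{v\in U}\partial_vQ(\mathbf x(t))Y_v$. Each arc costs one integration, so Picard iteration and (3) give
$$\Phi t^k=\Gamma_w\frac{k!}{(k+p)!}t^{k+p}+O(t^{k+p+1}).\tag{11}$$

Let $u_\nu$ be the nodes chosen in Lemma 5. Then $\partial x_w/\partial\xi_{u_\nu}=O(t^s)$, and superposition gives
$$\frac{\partial q}{\partial\xi_{u_\nu}}=\Phi\frac{\partial x_w}{\partial\xi_{u_\nu}}+O(t^{2m}).$$
The remainder is the response to the initial perturbation at $u_\nu$ along paths avoiding $w$. Such a path stays among descendants of $w$ until it leaves $B(j,g)$. It therefore needs at least $g-2R-1-s>2m$ arcs to reach $U$.

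It follows that
$$\mathbf D_w:=\big(\partial\,[t^{p+s+k}]q/\partial\xi_{u_\nu}\big)_{0\le k,\nu<m}=\mathbf V\mathbf J_w,\qquad\mathbf V_{kk'}=[t^{p+s+k}]\Phi t^{s+k'}.$$
By (11), $\mathbf V$ is triangular, with diagonal entries of modulus at least $\gamma^{p+1}(2m)^{-p}\ge e^{-Cm}$. Grönwall's inequality and Cauchy's estimates bound its entries by $C^m$. Hence $\mathbf V$ also satisfies (10).

Two subspaces of dimension $3m/4$ meet in dimension at least $m/2$, so $\sigma_{m/2}(\mathbf V\mathbf J_w)\ge\sigma_{3m/4}(\mathbf V)\sigma_{3m/4}(\mathbf J_w)$. The matrix $\mathbf D_w$ has at most $4^m$ minors of order $m/2$. By the Cauchy–Binet formula, their squares sum to at least $\sigma_{m/2}(\mathbf D_w)^m$. Therefore, except with probability $2^{-m^2}$, some $\mathbf D_w$ has such a minor of modulus at least $e^{-C_2m^2}$. The constant $C_2$ is independent of $\theta$ and $C_0$.

*Step 4: Change of variables.* For an impostor, Lemma 2 gives
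$$|[t^{k-1}]q|\le e^{-\ell}\ell^3(C\ell/k)^{2k}\le e^{-\ell/2},\qquad1\le k\le2m,$$
provided $\theta$ is small. Fix $w$ and a choice of $m/2$ rows and columns of $\mathbf D_w$. Condition on all initial states other than those indexing the chosen columns.

The chosen Taylor coefficients form a polynomial map of $\mathbb R^{m/2}$ with degrees at most $Cm$. By Bézout's theorem, each value has at most $(Cm)^{m/2}$ nonsingular preimages. The area formula shows that the probability that $\mathcal F$ is an impostor and this minor has modulus at least $e^{-C_2m^2}$ is at most
$$(Cm)^{m/2}\big(2e^{-\ell/2}/|I|\big)^{m/2}e^{C_2m^2}.$$
Take $\theta\le1/(8C_2)$ and sum over the at most $m^24^m$ choices. The probability in (9) is then at most $2^{-m^2}+e^{-m\ell/9}$. Since $m>\theta\ell/2$, this proves (9). $\blacksquare$

Together, Theorems 2(i) and 3 locate the threshold at $M=\exp(\Theta(\sqrt{\log n}))$.

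## 5 Examples

We apply the theorems to the contagion model of [1] and to simplified versions of its other two systems. The statements are analytical, and no simulations are reported. All coupling strengths $\beta_k$ are positive.

### 5.1 Ecological Competition

Let $f(x)=x(1-x)$ and $f^{(k)}=-\beta_kx_i\mathbf x^e$, with $I\subset(0,1)$. The unit cube is invariant, the tail derivatives are negative on $I^k$, and different tails give different monomials. Thus Theorems 1 and 2(i) apply. For $K\ge3$, Assumption 2(a) holds as well.

### 5.2 Social Contagion

Let $f(x)=-\mu x$ with $\mu>0$, and let $f^{(k)}=\beta_k(1-x_i)\mathbf x^e$, with $I\subset(0,1)$ and $\mathcal D=[0,1]$. Assumptions 1 and 2(a) hold for every $K\ge2$.

Assumption 2(b) holds for undirected hypergraphs of girth at least $3g$ in which every node belongs to at least three hyperedges of size $K$. Two suffice when $K\ge3$. For $K=2$, it also holds with high probability for a random $S$-regular graph with $S\ge3$. Such a graph is connected with high probability and has at most $C^g$ cycles of length at most $3g$ in expectation [23]. Each such cycle makes at most $C^g$ nodes irregular.

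On this random graph, contagion requires $\exp(\Theta(\sqrt{\log n}))$ snapshots. Linear consensus, with $f=0$ and $f^{(2)}=x_j-x_i$, requires $\exp(\Theta(\Lambda_n))$. The linear system thus needs more than any fixed power of the number needed by the nonlinear one.

### 5.3 Phase Synchronization

Let $f=\omega$ and $f^{(k)}=\beta_k\sin\big(\sum_{j\in e}(x_j-x_i)\big)$, with $(K-1)|I|<\pi/2$. Velocities are bounded, the relevant cosines are positive initially, and different tails give different Fourier modes. Theorems 1 and 2(i) give the threshold $\exp((\log n)^{1/2+o(1)})$ for Gaussian observations on every topology in $\mathcal H_n$.

### 5.4 Excitation and Ranking Accuracy

Neither the excitation constant nor the area under the receiver operating characteristic curve (AUROC) detects these thresholds.

A head has $p=\binom{n-1}{K-1}$ candidate features of order $K$. Their polynomial approximations of degree $p-2$ are linearly dependent, so some combination with unit coefficient vector is at most $C\sqrt p\,e^{-cp}$ along the trajectory. The excitation constant of [1] therefore satisfies $\mu_0(h)\le C\exp(-cn^{K-1})$, although a surrogate accuracy of $n^{-o(1)}$ suffices for (1).

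Conversely, consider a randomly labeled directed ring with $M=\lceil\log n\rceil$, and score the arc $j\to i$ by $-\mathcal L_i(\{\{j\}\})$. By Lemma 1, a given true arc has $\mathcal L_i^{1/2}\le C\epsilon_M$ with probability $1-o(1)$. By Lemmas 1 and 3 with $|W|=1$, a given false arc has $\mathcal L_i^{1/2}\ge(\log M-C)\epsilon_M$ with probability $1-o(1)$. The expected AUROC therefore tends to one. Yet Theorem 2 shows that no estimator returning admissible families recovers a positive fraction of the arcs.

## 6 Conclusion

In this article, we showed that one transient determines almost all of a bounded-degree network once the number of snapshots reaches $\exp((\log n)^{1/2+o(1)})$. Integral residual minimization attains the optimal constant in the exponent for directed rings and for worst-case linear systems. It attains the optimal, and strictly smaller, order for contagion on branching networks.

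Several questions remain. First, the constants in Theorems 2(i) and 3 do not match, and we have not determined when every node can be recovered exactly. Second, the analysis assumes known weights and couplings of one sign, which excludes predator–prey networks. Finally, the guarantees are asymptotic and concern the discrete search (1) with exact integration. It is open whether gradient-based training of a continuous relaxation, as in IntegralPINN, reaches the same thresholds.
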